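# The Price of Generalizing to Unseen Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

By the No Free Lunch theorems, a learner that beats random guessing on unseen cases for some targets must lose to it for others. We ask how large this loss has to be on the worst target, and call it the *price* of learning. We determine its exponent. With $n$ training cases from a domain of size $N\gg n$, the price of learning any class of VC dimension $o(n)$, on all targets within distance $\eta$ of the class, is $(n/N)^{(\kappa+o(1))n}$, where $\kappa=\frac12-\sqrt{\eta(1-\eta)}$. The upper bound comes from a validation step that can be attached to any learner and needs no knowledge of the distribution. Under every distribution, it keeps the expected off-training-set error below $\frac12+e^{-cn}$. We also identify the largest possible ratio of a learner's best gain to its worst loss.

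## 1 Introduction

Off-training-set error is the probability of misclassifying an input that does not occur in the training sample. The No Free Lunch (NFL) theorems [2, 3] say that its average over all binary targets is $\frac12$ for every learner. Success on some targets is therefore paid for on others. The theorems fix the total payment, but not how thinly it can be spread. *If an algorithm learns a given class, how much worse than random guessing must it be on its worst target?*

Suppose that $n$ cases are drawn uniformly from $N$ inputs. NFL averaging gives a lower bound that is exponentially small in $N$. Roos, Grünwald, Myllymäki and Tirri [1] show that off-training-set error differs from standard generalization error by at most the probability mass of the training inputs. This yields an upper bound of $n/N$ for a suitable learner. We show that the answer is far from both.

**Our Contribution** Let
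$$\kappa(\eta):=\tfrac12-\sqrt{\eta(1-\eta)} .$$
Our main result (Corollary 1) states that the least price of learning all targets within distance $\eta$ of a class is
$$(n/N)^{(\kappa(\eta)+o(1))\,n}.$$
In the realizable case $\kappa=\frac12$. For agnostic learning to accuracy $\delta$ the constant is $\kappa(\frac12-\delta)\approx\delta^2$. The upper bound (Thm. 1) rests on Lemma 2, which gives a new rule for deciding whether to trust a hypothesis. The lower bound (Thm. 2) applies to all learners, including those that know the input distribution.

**Properties of Our Bounds** The upper bound is (1) *generic*: it takes the hypothesis of an arbitrary learner and only decides whether to keep it or negate it. It is (2) *distribution-free*: one procedure works for all input distributions and all label noise, and its guarantee improves as the largest input probability decreases. The two bounds are (3) *matching*, including the constant in the exponent.

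**Relevance** Good performance on some targets is said to entail "correspondingly poor" performance on the others [4]. Wolpert also points out that large gains on a few targets might be balanced by slight losses on many, a *head-to-head minimax* distinction [4, 5]. We determine how slight the losses can be when the gains are those that learning theory asks for. Other responses to the NFL theorems compare the two notions of error [1, 6] or change the prior over targets [7]. We keep the off-training-set error and take the worst target.

Sec. 2 defines the price. Sec. 3 gives the bounds and relates them to earlier work, and Sec. 4 discusses them. The longer proofs are collected in Appendix A.

## 2 Preliminaries and Notation

Inputs lie in a standard Borel space $\mathcal X$ and labels in $\{-1,+1\}$. A sample $D$ consists of $n$ independent cases $(X_i,Y_i)$ from a distribution $P$, and $\mathcal X_D$ is the set of its inputs. We write $p_{\max}$ for the largest probability of a single input, and $\bar p_n$ for the total probability of the $n$ most probable inputs. A learner $\mathcal A$ maps $D$, possibly at random, to a hypothesis $h:\mathcal X\to\{-1,+1\}$. Logarithms are natural.

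**Definition 1 (errors).** *The i.i.d. error and off-training-set error of a hypothesis, and the risk of a learner, are*
$$\begin{aligned}
\mathcal E_{\rm iid}(h)&:=\Pr[Y\ne h(X)],\\
\mathcal E_{\rm ots}(h,D)&:=\Pr[Y\neq h(X)\mid X\notin\mathcal X_D],\\
R(\mathcal A,P)&:=\mathbb E\,\mathcal E_{\rm ots}(\mathcal A(D),D).
\end{aligned}$$
*If $\mathcal X_D$ has probability one, we set $\mathcal E_{\rm ots}:=\frac12$.*

By Lemma 1.a of [1],
$$|\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le \Pr[X\in\mathcal X_D]\le\bar p_n\le np_{\max}.\tag{1}$$

In the *NFL setting*, $\mathcal X=\{1,\dots,N\}$ with $N>n$. A target is a vector $f\in\{-1,+1\}^N$. Under $P_f$ the input is uniform and $Y=f(X)$.

**Definition 2 (edge, gain and price).** *In the NFL setting, the edge of $\mathcal A$ is the function $G(f):=1-2R(\mathcal A,P_f)$. Its gain and price are*
$$\operatorname{gain}(\mathcal A):=\tfrac12-\min_fR(\mathcal A,P_f),\qquad \operatorname{price}(\mathcal A):=\max_fR(\mathcal A,P_f)-\tfrac12 .$$

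**Lemma 1.** *Every edge is a multilinear polynomial in $f$ of degree at most $n+1$ with zero constant term. Conversely, every such polynomial is a positive multiple of an edge.*

*Proof.* Let $X'$ be uniform outside $\mathcal X_D$, and let $g(D,x)\in[-1,1]$ be the mean prediction at $x$. Then
$$G(f)=\mathbb E[f(X')\,g(D,X')].\tag{2}$$
For fixed inputs, the integrand is $f(X')$ times a function of at most $n$ other coordinates of $f$. This proves the first claim.

For the second, take $I\subseteq\mathcal X$ with $1\le|I|\le n+1$, and fix $x\in I$. Let a learner predict the product of the labels of $I\setminus\{x\}$ at $x$ when it has seen them all, and let it guess at random in every other situation. Its edge is a positive multiple of $\prod_{y\in I}f(y)$. Mixing such learners and their negations gives the claim. □

The vanishing constant term is the NFL theorem. It implies that a learner with positive gain has positive price.

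To validate a fixed hypothesis $h$ we use the signs $Z_i:=Y_ih(X_i)$. Their mean is $\mu:=1-2\mathcal E_{\rm iid}(h)$. For a set $S$ of inputs, put $\mu_S:=\mathbb E[Yh(X)\mid X\notin S]$, with $\mu_S:=0$ if $S$ has probability one.

**Definition 3 (rules).** *A rule of length $n$ is a symmetric function $L:\{-1,+1\}^n\to\mathbb R$. Let $L_j$ be its value on vectors with $j$ minus signs. Its form and its response are*
$$F(u,v):=\sum_{j=0}^n\binom njL_j\,u^{n-j}v^j,\qquad \ell(\mu):=F\Big(\frac{1+\mu}2,\frac{1-\mu}2\Big)=\mathbb E\,L(Z_1,\dots,Z_n).$$

Each real polynomial $\ell$ of degree at most $n$ is the response of exactly one rule, whose form is $(u+v)^n\ell\big(\frac{u-v}{u+v}\big)$. A non-symmetric function can be turned into a rule by averaging over permutations. This preserves its expectation and any bound on its absolute value.

If $|L|\le1$, we *apply* the rule by returning $h$ with probability $(1+L)/2$ and $-h$ otherwise. If $S$ is the set of all inputs seen, the resulting expected off-training-set error is $\frac12-\frac12\mathbb E[L\mu_S]$.

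## 3 Bounds on the Price

The idea behind the upper bound is as follows. When $\mu$ is near zero, a sample that flatters $h$ leaves behind unseen cases on which $h$ is worse than chance. To first order this subtracts a term of size $p_{\max}\ell'(\mu)$ from the edge $\mu\ell(\mu)$. If $\ell$ behaves like $\mu^k$ with $k$ odd, the subtracted term dominates only for $\mu^2\lesssim kp_{\max}$, and there both terms are tiny. We therefore want a bounded rule whose response vanishes to high order at zero, and yet is close to one when $h$ is good.

**Lemma 2.** *Let $0\le\eta<\frac12$ and $0<\epsilon<\kappa(\eta)$. There are constants $\mu_1\in(0,1-2\eta)$ and $C$ such that, for all large $n$, some rule $L$ of length $n$ with $|L|\le1$ has the following properties.*

*a) $\ell(\mu)\ge1-\epsilon$ for $\mu_1\le\mu\le1$.*

*b) For every $P$, every $h$, and every set $T$ of at most $n$ inputs, with $S:=T\cup\{X_1,\dots,X_n\}$,*
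$$\mathbb E[L\mu_S]\ge-(Cnp_{\max})^{(\kappa(\eta)-\epsilon)n}.$$

The proof is in Appendix A. Part b) is useful only when no input is very probable. To cover the other distributions we count repetitions, an idea taken from [1].

**Theorem 1 (upper bound).** *Let $0\le\eta<\frac12$ and $0<\epsilon<\kappa(\eta)/2$. There are positive constants $c,C,n_0$, depending only on $\eta$ and $\epsilon$, such that the following holds for $n\ge n_0$. Let $h$ be the output of an arbitrary learner on the first $\lfloor\epsilon n\rfloor$ cases. There is a learner $\mathcal A$, returning either $h$ or $-h$, such that for every $P$:*

*a) $R(\mathcal A,P)\le\frac12+\min\big\{e^{-cn},\ (Cnp_{\max})^{(\kappa(\eta)-2\epsilon)n}\big\}$.*

*b) If $np_{\max}\le c$, then given any $h$ with $\mathcal E_{\rm iid}(h)\le\eta$, the learner $\mathcal A$ returns $h$ with probability at least $1-\epsilon$.*

*Proof.* Let $m:=\lfloor\epsilon n\rfloor$ and split the sample into blocks of sizes $m$, $m$ and $n':=n-2m$. Since $\epsilon<\frac14$, we have $n'\ge2m$. Take $L$ of length $n'$ and $\mu_1$ from Lemma 2. Put $\theta:=\mu_1/4$ and define $\sigma>0$ by $3\sigma=\epsilon\theta-1+e^{-\epsilon\theta}$.

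Let $r$ be the number of repetitions in the second block, that is, $m$ minus its number of distinct inputs. This block *passes* if $r\le\sigma n$ and the average of its signs $Z_i$ is at least $(\mu_1+1-2\eta)/2$. If it passes, $\mathcal A$ applies $L$ to the third block. Otherwise $\mathcal A$ chooses between $h$ and $-h$ by a fair coin.

Given $h$ and the first two blocks, the expectation of $1-2\mathcal E_{\rm ots}$ is
$$\mathbb I_{\{\text{pass}\}}\;\mathbb E[L\mu_S],\qquad S=\mathcal X_D.\tag{3}$$
We have $(\kappa(\eta)-\epsilon)n'\ge(\kappa(\eta)-2\epsilon)n$. So Lemma 2.b gives the second bound in a) when $Cnp_{\max}\le1$, and otherwise that bound is trivial.

For the first bound in a), fix $h$ and distinguish three cases.

- If $\mu<\mu_1$, the probability of passing is exponentially small in $n$ by Hoeffding's inequality.
- Suppose $\bar p_n\ge\theta$. We have $\mathbb Er=\sum_x\psi(\Pr[X=x])$, where $\psi(p):=mp-1+(1-p)^m$ is convex, increasing and zero at zero. Jensen's inequality over the $n$ largest probabilities gives $\mathbb Er\ge n\psi(\theta/n)\ge2\sigma n$ for large $n$. Changing one case changes $r$ by at most one. By McDiarmid's inequality, the probability of passing is at most $e^{-2\sigma^2n}$.
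- If $\mu\ge\mu_1$ and $\bar p_n<\theta$, then $|\mu_S-\mu|\le2\theta$ by (1). Hence $\mathbb E[L\mu_S]\ge\mu_1(1-\epsilon)-\mu_1/2\ge0$.

In each case the mean of (3) is at least $-e^{-cn}$ for a suitable $c>0$.

For b), take $c\le\sigma$, so that $\mathbb Er\le\binom m2p_{\max}\le\sigma n/2$. Since $\mu\ge1-2\eta$, the same two inequalities show that the second block passes with probability $1-o(1)$. The rule then returns $h$ with probability $(1+\ell(\mu))/2\ge1-\epsilon/2$. □

The next theorem shows that the exponent cannot be improved. Write $V(N,k):=\sum_{i\le k}\binom Ni$.

**Theorem 2 (lower bound).** *In the NFL setting, let $0\le\eta<\frac12$ and $0<\gamma\le\frac12$. Suppose that, for some $h$, we have $R(\mathcal A,P_f)\le\frac12-\gamma$ for all $f$ that differ from $h$ on at most $\eta N$ inputs. Then*
$$\operatorname{price}(\mathcal A)\ge\frac{\gamma}{16\,e^{n+1}\sqrt{V(N,k)}},\qquad k:=\Big\lceil2\kappa(\eta)n+\sqrt{2n\log(12n/\gamma)}\Big\rceil .$$

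This too is proved in Appendix A. Taking $N$ to be a large constant multiple of $n$ shows that the term $e^{-cn}$ in Thm. 1 is also optimal, up to the value of $c$.

For a nonempty class $\mathcal H$, let $\operatorname{opt}(f):=\min_{h\in\mathcal H}\mathcal E_{\rm iid}(h)$ under $P_f$. We say that $\mathcal A$ *$(\eta,\delta)$-learns* $\mathcal H$ if
$$R(\mathcal A,P_f)\le\operatorname{opt}(f)+\delta\quad\text{whenever }\operatorname{opt}(f)\le\eta.$$
Thus $\eta=0$ is realizable learning and $\eta=1$ is agnostic learning.

**Corollary 1 (main result: the price of learning).** *Fix $0\le\eta\le1$ and $0<\delta<\frac12$, and put $\eta^*:=\min\{\eta,\frac12-\delta\}$. Consider any sequence of nonempty classes $\mathcal H$ of VC dimension $d$ on $N$ inputs, with $n\to\infty$, $d/n\to0$ and $n/N\to0$. Then*
$$\min\{\operatorname{price}(\mathcal A):\ \mathcal A\ (\eta,\delta)\text{-learns }\mathcal H\}=\Big(\frac nN\Big)^{(\kappa(\eta^*)+o(1))\,n}.$$

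*Proof.* For the lower bound, take $\eta'\le\eta^*$ with $\gamma:=\frac12-\delta-\eta'>0$, and apply Thm. 2 at level $\eta'$ to any $h\in\mathcal H$. Here $k=(2\kappa(\eta')+o(1))n$ and $V(N,k)\le(eN/k)^k$. Factors $e^{O(n)}$ are absorbed in the $o(1)$ because $n/N\to0$. Now let $\eta'\to\eta^*$.

For the upper bound, fix a small $\epsilon>0$. Apply Thm. 1 at level $\eta^*+2\epsilon$ to empirical risk minimization over $\mathcal H$. By the Vapnik–Chervonenkis bound [14], $\mathcal E_{\rm iid}(h)\le\operatorname{opt}(f)+\epsilon$ with probability $1-o(1)$, uniformly in $f$.

If $\operatorname{opt}(f)\le\eta^*+\epsilon$, then Thm. 1.b and (1) bound the risk by $\operatorname{opt}(f)+2\epsilon+o(1)$. If $\eta^*+\epsilon<\operatorname{opt}(f)\le\eta$, then $\eta^*=\frac12-\delta$. In that case $\operatorname{opt}(f)+\delta>\frac12+\epsilon$, and Thm. 1.a suffices. So for large $n$ the learner $(\eta,\delta)$-learns $\mathcal H$, at a price of at most $(Cn/N)^{(\kappa(\eta^*+2\epsilon)-2\epsilon)n}$. Now let $\epsilon\to0$. □

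Table 1 shows how the exponent falls as more distant targets have to be learned.

Table 1: The constant in the exponent of Corollary 1.

| $\eta^*$ | 0 | 0.02 | 0.10 | 0.20 | 0.36 |
|---|---|---|---|---|---|
| $\kappa(\eta^*)$ | 0.50 | 0.36 | 0.20 | 0.10 | 0.02 |

If we ask only for the best ratio of gain to price, however small the gain, there is an exact answer. Let $M(N,k)$ be the largest probability that $N$ uniform, $k$-wise independent signs are all $+1$.

**Theorem 3 (the best ratio).** *In the NFL setting, the maximum of $\operatorname{gain}(\mathcal A)/\operatorname{price}(\mathcal A)$ over learners with nonzero edge is $1/M(N,n+1)-1$.*

*Proof.* By linear programming duality, $M:=M(N,n+1)$ is the least mean of a polynomial $Q\ge0$ on the cube with degree at most $n+1$ and $Q(\mathbf 1)\ge1$ (see [9, 10]).

Given a learner, change the signs of coordinates so that its gain is attained at $f=\mathbf 1$. By Lemma 1, $Q:=(G/2+\operatorname{price})/(\operatorname{gain}+\operatorname{price})$ is feasible and has mean $\operatorname{price}/(\operatorname{gain}+\operatorname{price})$. This gives the upper bound. Conversely, if $Q$ is optimal, Lemma 1 provides a learner whose edge is a positive multiple of $Q-M$. Its ratio is at least $(1-M)/M$. □

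The difference of two edges is again a polynomial of this kind. Hence the same number is the largest head-to-head ratio between any two learners.

It is known that $M(N,2k)\le1/V(N,k)$ [9, 10]. The uniform distribution on the dual of a perfect linear $k$-error-correcting code attains this bound. For example, the Golay code shows that with $N=23$ inputs and $n=5$ cases, the best ratio is exactly $2047$.

We now compare these results with earlier work. The only general upper bound on the price that we know of comes from (1); see also [6]. Choosing between $h$ and $-h$ by majority vote gives expected i.i.d. error at most $\frac12$, and hence price at most $n/N$. Corollary 1 raises this bound to a power linear in $n$.

In the other direction, Peled, Yadin and Yehudayoff [10] show that $M(N,2k)\ge e^{-O(k)}/V(N,k)$ when $k$ is at most a small multiple of $N$. Together with Thm. 3, this gives the lower bound of Corollary 1 for $\eta=0$. Their linear program has no constraint expressing that predictions are bounded, and it is this constraint that produces the dependence on $\eta$.

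The function $\kappa$ is familiar from the McEliece–Rodemich–Rumsey–Welch bound [8], where it locates the first zero of a Krawtchouk polynomial. Bounded functions without low-degree Fourier coefficients, of which our rule is an example, are called resilient. They are used in [11] to prove computational lower bounds for agnostic learning. Our argument needs control of all the zeros of the response, in addition to its order of vanishing at the origin.

## 4 Discussion – Implications of Our Results

The NFL theorems are sometimes read as saying that learning is a gamble: if the assumptions of the learner are wrong, it may do appreciably worse than guessing. Thm. 1 shows that this risk can be almost entirely removed, with no assumption on the target. When $np_{\max}\to0$, what remains is smaller than every exponential in $n$. By Thm. 2, however, for fixed $n$ the price is at least an inverse polynomial in $N$, whereas averaging alone would allow it to be exponentially small in $N$.

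Ordinary validation does not achieve the optimal price. Suppose that a rule with $|L|\le1$ never goes against the evidence, in the sense that $L(z)\sum_iz_i\ge0$ for all $z$, and that $L(1,\dots,1)=1$. Fix $n$ and $h$, let $N$ be even, and let $f$ agree with $h$ on exactly half of the inputs. Then $\mu_S$ is always $O(1/N)$. It equals $-\sum_iZ_i/(N-n)$ unless an input is repeated, which has probability $O(1/N)$. Therefore
$$\mathbb E[L\mu_S]=-\frac1N\,\mathbb E\Big[L\sum_iZ_i\Big]+O(N^{-2})\le-\frac{n2^{-n}}N+O(N^{-2}).$$
The price of such a rule is of order $1/N$, however strict its acceptance threshold. To obtain a higher power of $1/N$, a rule must on some samples lean toward the hypothesis that did *worse* on the validation cases.

Our results concern expected error and binary labels. We have not optimized the constants in Thm. 1, and we make no claim about its numerical value at small sample sizes. When $n/N$ is a small constant, our bounds show that the price is $e^{-\Theta(n)}$, but they do not determine the constant in that exponent.

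## References

[1] Roos, T., Grünwald, P., Myllymäki, P., Tirri, H.: Generalization to unseen cases. In: Advances in Neural Information Processing Systems 18 (2005) 1129–1136

[2] Wolpert, D.H.: The lack of a priori distinctions between learning algorithms. Neural Computation **8** (1996) 1341–1390

[3] Schaffer, C.: A conservation law for generalization performance. In: Proc. 11th Int. Conf. on Machine Learning (1994) 259–265

[4] Wolpert, D.H.: The implications of the no-free-lunch theorems for meta-induction. arXiv:2103.11956 (2021)

[5] Wolpert, D.H., Macready, W.G.: No free lunch theorems for optimization. IEEE Trans. on Evolutionary Computation **1** (1997) 67–82

[6] Sterkenburg, T.F., Grünwald, P.D.: The no-free-lunch theorems of supervised learning. Synthese **199** (2021) 9979–10015

[7] Lattimore, T., Hutter, M.: No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846 (2011)

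[8] McEliece, R.J., Rodemich, E.R., Rumsey, H., Welch, L.R.: New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. IEEE Trans. on Information Theory **23** (1977) 157–166

[9] Benjamini, I., Gurel-Gurevich, O., Peled, R.: On k-wise independent distributions and Boolean functions. arXiv:1201.3261 (2012)

[10] Peled, R., Yadin, A., Yehudayoff, A.: The maximal probability that k-wise independent bits are all 1. Random Structures & Algorithms **38** (2011) 502–525

[11] Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., Wimmer, K.: Approximate resilience, monotonicity, and the complexity of agnostic learning. In: Proc. 26th ACM-SIAM Symp. on Discrete Algorithms (2015)

[12] O'Donnell, R.: *Analysis of Boolean Functions*. Cambridge University Press, 2014

[13] Greenberg, S., Mohri, M.: Tight lower bound on the probability of a binomial exceeding its expectation. Statistics & Probability Letters **86** (2014) 91–98

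[14] Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications **16** (1971) 264–280

## A Postponed Proofs

Both bounds use the MacWilliams substitution of coding theory, applied to the square roots of $u$ and $v$. For complex $s,t$, put $u=(s+t)^2/2$ and $v=(s-t)^2/2$. Every complex pair $(u,v)$ arises in this way, and
$$u-v=2st,\qquad u+v=s^2+t^2,\qquad |u|+|v|=|s|^2+|t|^2.\tag{4}$$
For $\mu\in[-1,1]$, let $\kappa_\mu:=(1-\sqrt{1-\mu^2})/2$. Then $4\kappa_\mu(1-\kappa_\mu)=\mu^2$ and $\kappa_{1-2\eta}=\kappa(\eta)$. For $\mu\ge0$, the point $(s,t)=(\sqrt{1-\kappa_\mu},\sqrt{\kappa_\mu})$ corresponds to $(u,v)=(\frac{1+\mu}2,\frac{1-\mu}2)$.

Lemma 2 follows from two propositions. The first constructs the rule. The second bounds the effect of excluding the seen inputs in terms of the zeros of the response.

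**Proposition 1.** *Let $0\le\eta<\frac12$ and $0<\epsilon<\kappa(\eta)$. There are $\mu_1\in(0,1-2\eta)$ and $\rho\in(0,1]$ such that, for all large $n$, some rule of length $n$ with $|L|\le1$ has an odd response $\ell$ with the following properties.*

*a) $\ell\ge1-\epsilon$ on $[\mu_1,1]$.*

*b) $\ell$ is a sum of at most $n$ polynomials $\ell_i(\mu)=\mu^{2i+1}\varphi_i(\mu)$ of degree at most $n$, with $i\ge(\kappa(\eta)-\epsilon)n$. Each $\varphi_i$ satisfies $0<\varphi_i\le4^n$ on $[-1,1]$, and its complex zeros are at distance at least $\rho$ from $[-\mu_1,\mu_1]$.*

*Proof.* Put $\kappa_0:=\kappa(\eta)-\epsilon/2$, and define $\mu_1>0$ by $\kappa_{\mu_1}=\kappa(\eta)-\epsilon/4$. Fix an odd $b$ such that the response $\operatorname{Maj}$ of the majority of $b$ signs is at least $1-\epsilon/2$ on $[\mu_1,1]$. Let $m:=n-b$ and $w:=\lceil\log^2n\rceil$. Fix $\tau$ with $4\kappa_0(1-\kappa_0)<\tau<\mu_1^2$, and set
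$$q(x):=\Pr[\operatorname{Bin}(w,4x(1-x))\ge\tau w],\qquad0\le x\le1.$$
This is a polynomial of degree at most $2w$, with $0\le q\le1$ and $q(x)=q(1-x)$. By Hoeffding's inequality, $q\le n^{-2}$ on $[0,\kappa_0]$ for large $n$, and $q\to1$ uniformly on $[\kappa_{\mu_1},\frac12]$.

*Step 1: a nearly bounded rule.* The Bernstein operator $(B_mp)(x):=\mathbb E\,p(\operatorname{Bin}(m,x)/m)$ maps the polynomials of degree at most $2w$ into themselves. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Taylor's theorem and Markov's inequality $\|p'\|\le2(\deg p)^2\|p\|$ give
$$\|B_mp-p\|\le\frac{\|p''\|}{8m}\le\frac{8w^4}m\|p\| .\tag{5}$$
So $B_m$ is invertible on this space for large $n$, and its inverse has norm $1+o(1)$.

Define $g(\mu):=(B_mq)(\kappa_\mu)$. The polynomial $B_mq$ is invariant under $x\mapsto1-x$, so it is a polynomial of degree at most $w$ in $x(1-x)$. Hence $g$ is an even polynomial of degree at most $2w$. We have $0\le g\le1$ on $[-1,1]$, and by (5), $g\to1$ uniformly on $[\mu_1,1]$.

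Write $g(1-2v)=(B_mp)(v)$ with $\|p\|\le1+o(1)$. Then $g$ is the response of the rule $j\mapsto p(j/m)$ of length $m$, which is bounded by $1+o(1)$.

*Step 2: removing the low orders.* Pairing the terms $i$ and $m-i$ of $B_mq$ gives
$$g=\sum_{0\le i\le m/2}q(i/m)\beta_i,\qquad\beta_i(\mu):=\binom mi\Big(\frac{\mu^2}4\Big)^i\big[\kappa_\mu^{\,m-2i}+(1-\kappa_\mu)^{m-2i}\big],\tag{6}$$
where the bracket is read as $1$ if $i=m/2$. The bracket is symmetric in $\kappa_\mu$ and $1-\kappa_\mu$, so $\beta_i$ is an even polynomial in $\mu$ of degree at most $m$. In the variables (4), its form is
$$\binom mi\big(s^{2m-2i}t^{2i}+s^{2i}t^{2m-2i}\big),$$
with a single term if $i=m/2$. Indeed, both expressions are homogeneous of degree $2m$ in $(s,t)$, and they agree for $s\ge t\ge0$ with $s^2+t^2=1$.

Let $g_0$ be the part of the sum (6) with $i<\kappa_0m$. Its weights are at most $n^{-2}$. By (4), its form is bounded in modulus by $n^{-2}(|u|+|v|)^m$ for all complex $u,v$. Cauchy's estimate on $|u|=1-j/m$, $|v|=j/m$ shows that its rule $L^0$ satisfies
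$$|L^0_j|\binom mj(1-j/m)^{m-j}(j/m)^j\le n^{-2}.$$
The factor multiplying $|L^0_j|$ is the probability of the mode of a binomial distribution, so it is at least $1/(m+1)$. Thus $\max_j|L_j^0|=o(1)$. Consequently $g-g_0$ is the response of a rule of length $m$ bounded by some $\lambda$ with $1\le\lambda\le1+o(1)$.

*Step 3: the final rule.* Divide this rule by $\lambda$, multiply it by the majority of the other $b$ signs, and symmetrize. The result is bounded by one, and its response is the odd polynomial $\ell=\operatorname{Maj}\cdot(g-g_0)/\lambda$. Property a) holds for large $n$.

For b), let $\ell_i:=\lambda^{-1}q(i/m)\operatorname{Maj}\cdot\beta_i$ for $\kappa_0m\le i\le m/2$. For large $n$ we have $\kappa_0m\ge(\kappa(\eta)-\epsilon)n$. The polynomial $\operatorname{Maj}(\mu)/\mu$ does not depend on $n$ and is positive on $[-1,1]$. The bracket in (6) lies in $(0,1]$ on that interval. So $0<\varphi_i\le4^n$ for large $n$.

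Suppose that the bracket vanishes at a complex $\mu$, and let $x$ solve $4x(1-x)=\mu^2$. Then $|x|=|1-x|$, so $\operatorname{Re}x=\frac12$ and $\mu^2=4|x|^2\ge1$. Hence each zero of $\varphi_i$ is either real with modulus at least one, or a zero of $\operatorname{Maj}(\mu)/\mu$. This gives a $\rho$ that does not depend on $n$. □

**Proposition 2.** *Fix $P$, $h$ and $T$ as in Lemma 2.b, and suppose that $0<\alpha:=np_{\max}\le\frac1{16}$. There is a linear functional $\Phi$ on the real polynomials of degree at most $n$ with the following properties.*

*a) Every rule with $|L|\le1$ satisfies*
$$\big|\mathbb E[L\mu_S]-\mu\ell(\mu)-\Phi(\ell)\big|\le4(2\alpha)^{n+1}.$$

*b) For every such polynomial $\ell(z)=a\prod_i(z-\zeta_i)$, whether or not its rule is bounded by one, and every $\Delta\in[16\alpha,1]$,*
$$|\Phi(\ell)|\le\frac{32\alpha}\Delta\,\Lambda,\qquad\Lambda:=|a|\prod_i\max\{|\mu-\zeta_i|,\Delta\}.$$

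*Proof.* Let $(X'_j,Z'_j)$, $j\ge1$, be further independent copies of $(X,Z)$, where $Z=Yh(X)$. Given $S$, put $p:=\Pr[X\in S]\le2\alpha$. Then
$$\mu_S-\mu=\frac{\mathbb E[(\mu-Z)\mathbb I_{\{X\in S\}}\mid S]}{1-p}=\sum_{j\ge1}\mathbb E\big[(\mu-Z_1')\,\mathbb I_{\{X'_1,\dots,X'_j\in S\}}\mid S\big].$$
With $L$ the rule whose response is $\ell$, define
$$\Phi(\ell):=\sum_{j=1}^n\mathbb E\big[L\cdot(\mu-Z'_1)\,\mathbb I_{\{X'_1,\dots,X'_j\in S\}}\big].$$
If $|L|\le1$, the omitted terms total at most $2\sum_{j>n}(2\alpha)^j$ in absolute value. This proves a).

For b), fix $j\le n$, condition on the primed variables, and put $W:=\{X_1',\dots,X'_j\}\setminus T$. Let $u,v$ be the probabilities that $Z=+1$ and $Z=-1$. Let $u_x,v_x$ be the probabilities of the same events jointly with $X=x$. Consider the polynomial
$$Q(y):=F\Big(u-\sum_{x\in W}y_xu_x,\ v-\sum_{x\in W}y_xv_x\Big).$$
At the indicator vector of $U\subseteq W$ it equals $\mathbb E[L\,\mathbb I_{\{\text{no }X_i\text{ lies in }U\}}]$. By inclusion–exclusion,
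$$\mathbb E\big[L\,\mathbb I_{\{W\subseteq\{X_1,\dots,X_n\}\}}\big]=\sum_{U\subseteq W}(-1)^{|U|}Q(\mathbf 1_U).\tag{7}$$
Up to sign, the right side is the sum of the coefficients of those monomials of $Q$ that contain every variable $y_x$.

The form $F$ is $a$ times a product of $n$ linear factors. There is one factor $(u-v)-\zeta_i(u+v)$ for each zero, and the remaining factors are $u+v$. Put $\Lambda_i:=\max\{|\mu-\zeta_i|,\Delta\}$ for a factor of the first kind and $\Lambda_i:=1$ for one of the second. Each factor has modulus at most $\Lambda_i$ at $(u,v)$. At $(u_x,v_x)$ its modulus is at most $3p_{\max}\Lambda_i/\Delta$, because
$$1+|\zeta_i|\le2+|\mu-\zeta_i|\le3\Lambda_i/\Delta .$$
So the coefficients of $Q$ are bounded in modulus by those of $\Lambda(1+\frac{3p_{\max}}\Delta\sum_xy_x)^n$, and hence by those of $\Lambda\exp(\frac{3\alpha}\Delta\sum_xy_x)$. It follows that (7) has modulus at most
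$$\Lambda\,(e^{3\alpha/\Delta}-1)^{|W|}\le\Lambda\,(6\alpha/\Delta)^{|W|}.$$

Now reveal $X_1',\dots,X_j'$ one at a time. Each lies in $T$ or repeats an earlier one with conditional probability at most $2\alpha$, and otherwise it adds an element to $W$. Therefore
$$\mathbb E\,(6\alpha/\Delta)^{|W|}\le(2\alpha+6\alpha/\Delta)^j\le(8\alpha/\Delta)^j .$$
Since $|\mu-Z_1'|\le2$ and $8\alpha/\Delta\le\frac12$, summing over $j$ gives b). □

*Proof of Lemma 2.* Take the rule of Proposition 1, for which part a) holds. Put
$$\alpha:=np_{\max},\qquad\nu:=\kappa(\eta)-\epsilon,\qquad C:=8^{1/\nu}\,\frac{32}{\rho\mu_1^2},\qquad\mu_*:=\sqrt{32\alpha/\rho}.$$
If $\alpha=0$, then $\mathbb E[L\mu_S]=\mu\ell(\mu)\ge0$. If $\mu_*>\mu_1$, then $C\alpha>1$ and part b) is trivial. So assume $0<\mu_*\le\mu_1$, which implies $\alpha\le\mu_1/32$.

*Case 1: $|\mu|>\mu_1$.* As in (1), $|\mu_S-\mu|\le2\Pr[X\in S]\le4\alpha$. Since $\ell$ is odd and $\epsilon<\frac12$, we get $\mathbb E[L\mu_S]\ge\mu_1(1-\epsilon)-4\alpha\ge0$.

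*Case 2: $\mu_*\le|\mu|\le\mu_1$.* Apply Proposition 2.b to each $\ell_i$ with $\Delta:=\rho|\mu|$, which satisfies $\Delta\ge\rho\mu_*^2=32\alpha$. All zeros of $\ell_i$ are at distance at least $\Delta$ from $\mu$, so $\Lambda=|\ell_i(\mu)|$. Hence
$$|\Phi(\ell_i)|\le\frac{\mu_*^2}{|\mu|}\,|\ell_i(\mu)|\le\mu\,\ell_i(\mu).$$

*Case 3: $|\mu|<\mu_*$.* Take $\Delta:=\rho\mu_*\ge32\alpha$. The zeros of $\varphi_i$ are at distance at least $\Delta$ from $\mu$, so $\Lambda\le\mu_*^{2i+1}\varphi_i(\mu)$. Hence
$$|\Phi(\ell_i)|\le4^n\mu_*^{2i+2}\le4^n\mu_*^{2\nu n},$$
while $\mu\ell_i(\mu)\ge0$.

In Cases 2 and 3 we thus have $\mu\ell_i(\mu)+\Phi(\ell_i)\ge-4^n\mu_*^{2\nu n}$ for every $i$. Sum over $i$ and use Proposition 2.a together with $2\alpha\le\mu_*^2\le1$:
$$\mathbb E[L\mu_S]\ge-n4^n\mu_*^{2\nu n}-4(2\alpha)^{n+1}\ge-8^n\mu_*^{2\nu n}\ge-(C\alpha)^{\nu n}.\qquad\square$$

*Proof of Thm. 2.* Multiplying all labels and predictions by $h$, we may assume that $h\equiv1$. Let $\xi:=2\operatorname{price}(\mathcal A)$, and write $G(f)=\sum_I\hat G(I)\prod_{x\in I}f(x)$.

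*Step 1: the low-order coefficients are small.* The polynomial $G+\xi$ is nonnegative on the cube. By Lemma 1 it has mean $\xi$ and degree at most $n+1$. A polynomial of degree at most $j$ on the uniform cube satisfies $\|\cdot\|_2\le e^j\|\cdot\|_1$ [12, Thm. 9.22]. So $\|G\|_2\le\|G+\xi\|_2\le e^{n+1}\xi$. Put $a_j:=\sum_{|I|=j}\hat G(I)$. The Cauchy–Schwarz inequality gives
$$\sum_{j=1}^k|a_j|\le\sqrt{V(N,k)}\;e^{n+1}\xi.\tag{8}$$

*Step 2: reduction to a rule.* Draw the coordinates of $f$ independently with mean $\mu$. In (2), $f(X')$ is then independent of the inputs and the training labels. The labels of the distinct training inputs, in order of appearance, can be taken to be the first terms of an i.i.d. sequence $Z_1,\dots,Z_n$ with mean $\mu$. Averaging $g(D,X')$ over the inputs and symmetrizing gives a rule with $|L|\le1$. This rule does not depend on $\mu$, and
$$\mathbb E\,G(f)=\sum_{j=1}^{n+1}a_j\mu^j=\mu\,\ell(\mu).$$

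From now on let $\mu:=1-2\eta$ and $\kappa:=\kappa(\eta)$. By [13], $\Pr[\operatorname{Bin}(N,p)\ge Np]>\frac14$ whenever $p>1/N$. Taking $p=1-\eta$ shows that $f$ is within distance $\eta N$ of $h$ with probability at least $\frac14$. On this event $G(f)\ge2\gamma$, and always $G(f)\ge-\xi$. Thus
$$\gamma/2-\xi\le\mathbb E\,G(f)\le|\ell(\mu)|.\tag{9}$$

*Step 3: the high orders contribute little.* In the variables (4), the form of $L$ is
$$\sum_{j=0}^na_{j+1}(2st)^j(s^2+t^2)^{n-j}=:\sum_{i=0}^{2n}F_i\,s^{2n-i}t^i.\tag{10}$$
At $(s,t)=(\sqrt{1-\kappa},\sqrt\kappa)$ it equals $\ell(\mu)$. We split the right side at $i=k$ and bound both parts at this point.

The monomials with $i<k$ come only from terms with $j<k$. Each polynomial $(2st)^j(s^2+t^2)^{n-j}$ has nonnegative coefficients and takes the value $\mu^j\le1$ at our point. So these monomials contribute at most the left side of (8) in absolute value.

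Since $|L|\le1$, (4) shows that (10) has modulus at most one whenever $|s|^2+|t|^2=1$. Put $\theta:=i/(2n)$. Cauchy's estimate on $|s|^2=1-\theta$, $|t|^2=\theta$ gives $|F_i|(1-\theta)^{(1-\theta)n}\theta^{\theta n}\le1$. For $i\ge k$, Pinsker's inequality for the binary Kullback–Leibler divergence then yields
$$|F_i|(1-\kappa)^{(1-\theta)n}\kappa^{\theta n}\le e^{-n\,\mathrm{KL}(\theta\|\kappa)}\le\exp\Big(-\frac{(i-2\kappa n)^2}{2n}\Big)\le\frac\gamma{12n}.$$
There are at most $3n$ such monomials, so they contribute at most $\gamma/4$.

Combining the two parts with (8) and (9), we obtain
$$\gamma/4\le\big(1+e^{n+1}\sqrt{V(N,k)}\big)\,\xi\le4\,e^{n+1}\sqrt{V(N,k)}\;\operatorname{price}(\mathcal A).\qquad\square$$
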